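# A fourth-root law for atout tickets in dense neural networks with bounded activations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Atout tickets; Parameter attacks; Fault tolerance; Memorization; Generalization

## Abstract

The atout tickets of a neural network are parameters whose alteration raises its loss by a prescribed amount. Few tickets suffice in experiments, and one may hope that more width or a better design removes this weakness. We determine how far this hope can go for fully connected networks with activations in $[-1,1]$, on an architecture chosen before the data.

First, suppose that a network with $L$ hidden layers fits $n$ samples to a constant below the Bayes risk. With high probability, a perturbation of its biases of relative size $O((L/n)^{1/4}\log n)$ per layer then raises its empirical risk by a constant. The bound does not depend on the widths, the input dimension $d$ or the scale of the weights. For sign activations and hidden widths at least $(n/L)^{1/4}$, it suffices to overwrite a fraction $O(((L/n)^{1/4}+(d/n)^{1/2})\log n)$ of each layer's weights, within their range.

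Second, for any labels on $n$ distinct points of $\{\pm1\}^d$ and $\mathrm{poly}(d)\le L\le n$, we construct a sign network with $n\,\mathrm{poly}(d)$ parameters. It keeps every label when an adversary overwrites a fraction $(L/n)^{1/4}/\mathrm{poly}(d)$ of every layer, within range. For $d=\Theta(\log n)$, the two bounds match up to polylogarithmic factors.

## 1. Introduction

Neural networks often run on hardware that their owners do not fully control, and changing a few stored weights can ruin their predictions [2,3]. Bouayad et al. [1] formalized this sensitivity as the Atout Ticket Learning (ATL) problem. It asks for a smallest set of parameters whose alteration changes the loss by a threshold $\epsilon$. They proved a lower bound on the size of such a set, and used magnitude heuristics to choose the parameters to hide in federated learning.

Their work leaves open whether small sets of atout tickets are an accident of training or a necessity. A very wide network has room for a great deal of redundancy, and it could even run an error-correcting decoder in its own layers. This leads to three questions. (**RQ1**) Can every network that has memorized its data be broken by altering a vanishing fraction of each layer? (**RQ2**) What is the largest fraction that any network can tolerate? (**RQ3**) How many parameters does the best tolerance cost?

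We answer these questions for dense networks with bounded activations. For $n$ random labels on inputs of logarithmic dimension, and for depths $L$ between $\mathrm{polylog}(n)$ and $n/\mathrm{polylog}(n)$, the best tolerable fraction is

$$(L/n)^{1/4}$$

up to polylogarithmic factors. No width does better, and $n\,\mathrm{polylog}(n)$ parameters suffice to reach it.

### 1.1. One network vs. all networks

The bounds of [1,4] propagate the effect of a mask through a given network. They involve products of widths, weight magnitudes and Lipschitz constants, so they can deteriorate exponentially with depth. They also point in one direction only, by showing that sufficiently small masks are harmless.

Our upper bound concerns all networks on an architecture at once. We show that a network which survives masks of relative size $\delta$ can remember only about $L\delta^{-4}$ labels. This resembles the law of robustness of Bubeck and Sellke [6], but width plays a different role. For input perturbations, their law makes overparameterization necessary. For parameter faults, it cannot improve the best tolerable fraction by more than polylogarithmic factors in the setting above.

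### 1.2. Paper contributions

- **A width-free generalization bound.** Under an explicit Gaussian mask of level $\sigma$, dense networks with bounded activations have generalization gap $O(\sigma^{-2}\sqrt{L/n}\log n)$ (Theorem 1).
- **Atout tickets must exist.** Every such network that fits below the Bayes risk is broken by a small mask, drawn without access to the data. For sign networks, the mask is sparse in the $\ell_0$ sense of ATL (Theorem 2).
- **A matching defense.** We construct sign networks that tolerate every mask of nearly that size, with a loss polynomial in the input dimension (Theorem 3 and Corollary 1).

Section 2 fixes the model, and Section 3 states the results. Section 4 describes the ideas, Section 5 discusses related work, and Section 6 concludes. All proofs are in Appendix A.

## 2. Background

### 2.1. Dense networks

An *architecture* is a list of widths $N_0=d,N_1,\dots,N_L,N_{L+1}=1$, with $L\ge1$. A network $\theta$ on it computes

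$$h^0=x\in[-1,1]^d,\qquad h^l_j=\varphi^l_j\Big(\sum_k\theta^l_{jk}h^{l-1}_k+b^l_j\Big),\qquad f_\theta(x)=h^{L+1}.$$

Each layer has a *range* $R_l>0$, with $|\theta^l_{jk}|\le R_l$. The activations are Borel functions $\varphi^l_j:\mathbb R\to[-1,1]$. The ranges, weights, biases and activations are otherwise arbitrary, and all of them may be learned. Bounded activations are also assumed in [1,4].

A *sign network* uses $\varphi=\mathrm{sign}$ everywhere, with $\mathrm{sign}(0)=1$.

### 2.2. Risks

Fix a loss $\mathcal L(\hat y,z)\in[0,1]$ on examples $z=(x,y)$ that is 1-Lipschitz in $\hat y\in[-1,1]$. The classification loss $(1-\hat yy)/2$ is one example. The dataset $\mathcal D$ consists of $n\ge2$ independent samples from a distribution $\mu$.

We write $\mathcal R_{\mathcal D}$ and $\mathcal R_\mu$ for the empirical and population risks. The Bayes risk $\mathcal R^*$ is the infimum of $\mathcal R_\mu$ over all predictors with values in $[-1,1]$. As in [6], fitting below $\mathcal R^*$ is our notion of memorization.

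### 2.3. Atout masks

A mask $\mathcal M$ adds real numbers to weights and biases, producing $\theta\oplus\mathcal M$. Let $\mathcal M^l$ collect its entries in layer $l$. The magnitude of these entries must be charged, since one unbounded change to the output bias controls the prediction. We use two measures.

- The *density* of a mask is $\max_l\|\mathcal M^l\|_1/(R_lN_lN_{l-1})$.
- A *ticket mask* changes only weights and keeps them in $[-R_l,R_l]$. Its *fraction* is $\max_l\|\mathcal M^l\|_0/(N_lN_{l-1})$.

A ticket mask of fraction $\delta$ has density at most $2\delta$. Density is also controlled by the product $\|\mathcal M^l\|_\infty\|\mathcal M^l\|_0$ used in [1].

### 2.4. The Gaussian mask

For $0<\sigma\le1$, the mask $\mathcal M_\sigma$ adds

$$\sigma\sqrt{N_{l-1}}\;\theta^l\xi^l+\sqrt3\,\sigma R_lN_{l-1}\,g^l \tag{1}$$

to the bias vector of each layer $l$. Here $\xi^l\in\mathbb R^{N_{l-1}}$ and $g^l\in\mathbb R^{N_l}$ are independent standard Gaussian vectors. The mask is drawn once, without data, and is used for all inputs. Its expected density in each layer is at most $2\sigma$.

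## 3. The fourth-root law

### 3.1. Robust memorization problem

ATL minimizes over masks for one network. We also maximize over networks.

**Problem 1 (Robust memorization).** Given $n$ and $L$, find the largest $\delta$ for which some architecture with at most $L$ hidden layers can fit $n$ random labels and keep them under every mask of density at most $\delta$.

### 3.2. Main results

Throughout, $C$ and $c$ are positive absolute constants whose values may change.

**Theorem 1 (Generalization under the Gaussian mask).** *Fix an architecture, a distribution $\mu$ and $0<\sigma\le1$. With probability at least $1-1/n$ over $\mathcal D$, every network on this architecture satisfies*

$$\big|\mathbb E\,\mathcal R_{\mathcal D}(\theta\oplus\mathcal M_\sigma)-\mathbb E\,\mathcal R_\mu(\theta\oplus\mathcal M_\sigma)\big|\le\frac{C\log n}{\sigma^2}\sqrt{\frac Ln},$$

*where the expectations are over the mask. For sign networks, the same holds with the first layer left unmasked, after adding $C\sigma^{-1}\sqrt{d\log n/n}$ to the right side.*

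**Proof.** See Appendix A.2. □

Theorem 1 also bounds a form of membership inference. For a binary classifier, any fixed test of $(x,y,\hat y)$ extends to an admissible loss. So, on average, one prediction of the masked network cannot distinguish members from nonmembers with a larger advantage. This says nothing about an attacker who sees the weights.

**Theorem 2 (Existence of atout tickets).** *Fix an architecture, $\mu$ and $0<\epsilon<1$. Each statement below holds with probability at least $1-1/n$ over $\mathcal D$, provided that its $\delta$ is at most 1.*

1. *Let $\delta=C\epsilon^{-1/2}(L/n)^{1/4}\log n$. Every network with $\mathcal R_{\mathcal D}(\theta)\le\mathcal R^*-2\epsilon$ has a mask of density at most $\delta$, acting on biases only, that raises its empirical risk by at least $\epsilon$.*
2. *Let $\delta=C\epsilon^{-1}\big((L/n)^{1/4}+(d/n)^{1/2}\big)\log n$. Every sign network with $\mathcal R_{\mathcal D}(\theta)\le\mathcal R^*-2\epsilon$ has a ticket mask of fraction at most $\delta+2/\min_{1\le l\le L}N_l$ that raises its empirical risk by at least $\epsilon$.*

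*In both cases, an explicit random mask that does not use $\mathcal D$ succeeds with probability at least $\epsilon/4$.*

**Proof.** See Appendix A.3. □

**Theorem 3 (Optimally tolerant networks).** *Let $x_1,\dots,x_n\in\{\pm1\}^d$ be distinct, with $d\ge2$ and arbitrary labels $y_i\in\{\pm1\}$. Let $d^C\le L\le n$. There is a sign network with at most $L$ hidden layers, of widths between $\sqrt{n/L}$ and $d^C\sqrt{n/L}$, such that*

$$f_{\theta\oplus\mathcal M}(x_i)=y_i$$

*for every $i$ and every mask of density at most $d^{-C}(L/n)^{1/4}$. Its architecture depends only on $n$, $d$ and $L$.*

**Proof.** See Appendix A.4. □

The mask in Theorem 3 may depend on the network and on the input under attack. Together, the two bounds solve Problem 1 in logarithmic dimension.

**Corollary 1 (Fourth-root law).** *Let $d=3\lceil\log_2n\rceil$, let $\mu$ be uniform on $\{\pm1\}^d\times\{\pm1\}$, and use the classification loss. Suppose that $\log^Cn\le L\le n/\log^Cn$. Each statement below holds with probability at least $1-2/n$.*

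1. *On any fixed architecture with at most $L$ hidden layers, every network with zero empirical risk is driven to risk at least $1/4$ by a mask of density at most $C(L/n)^{1/4}\log n$. For sign networks with hidden widths at least $(n/L)^{1/4}$, a ticket mask of that fraction does the same.*
2. *On a suitable fixed architecture, with at most $L$ hidden layers and $n\log^Cn$ parameters, some sign network keeps zero empirical risk under every mask of density at most $(L/n)^{1/4}/\log^Cn$. It also does so under every ticket mask of that fraction.*

**Proof.** See Appendix A.5. □

## 4. Attack and defense strategies

### 4.1. Simulating a layer with a few neurons

The exponent comes from a count. Under noise of level $\sigma$, about $\sigma^{-2}$ random neurons can represent a layer. Two consecutive samples are joined by about $\sigma^{-4}$ weights.

Running the network on the sampled neurons does not justify this count. The sampling error depends on the input, whereas the mask does not, and later layers may amplify the difference. We instead construct an *unbiased estimator* of the masked loss that reads only sampled neurons. It may take values outside $[0,1]$, but its second moment remains at most 1 through any number of layers. Its description costs about $L\sigma^{-4}$ bits, which is enough to bound generalization.

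### 4.2. Storing labels against weight faults

A dense layer of width $m$ can store about $m^2$ bits and read a row of them with relative margin about $m^{-1/2}$. This matches the count above. The difficulty is to extract one bit of the row safely, because copying a single neuron has relative margin only $1/m$.

Our construction has two levels. A threshold circuit reads a coded row and repeatedly halves it, correcting errors after each halving. Each layer of that circuit is then implemented through a random one-bit frame. Every signal is thereby carried by many weights, and weight faults become a small fraction of gate faults.

## 5. Related work

### 5.1. Parameter attacks and capacity bounds

Attacks on trained weights are studied in [2,3,5]. El Mhamdi and Guerraoui [4] bound the effect of neuron and synapse failures on a given network. These works do not determine the best tolerance over all networks that fit a dataset.

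The size-independent bounds of Bartlett [7] and Golowich et al. [8] contain a product of layer gains. A threshold smoothed at level $\sigma$ has gain of order $1/\sigma$, so this product is exponential in $L$. Bounds based on noise stability [9], all-layer margins [10] and added Gaussian noise [11] avoid that product. They involve widths, or norms that can grow with width.

Rauchwerger et al. [12] show that the expressive power of dense ReLU networks with bounded normalized weights saturates at fixed depth. Theorem 1 shares the idea that dense layers can be compressed. It allows arbitrary gains, and its dependence on depth and noise is sharp up to logarithms in the regime of Corollary 1.

Lemma 2 is an estimator form of the comparison between noisy and erasure channels; see Polyanskiy and Wu [13]. The last step of Theorem 1 is a standard information argument, as in [14]. Exact simulation of Gaussian noise by random quantization appears in [15].

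### 5.2. Fault-tolerant networks

Reliable computation from unreliable neurons goes back to von Neumann [16]. Later work uses replication [17] and error-correcting codes [18,19]. Spielman [20] and Anshu et al. [21] treat adversarial *gate* faults. Weight faults in dense layers are different, since a small change to the input of every neuron can disturb all gates at once.

Memorization with nearly $n$ parameters is known without faults [22]. Our decoder follows Sipser and Spielman [23], and our frames follow robust one-bit compressed sensing [24,25].

## 6. Conclusion

Dense networks with bounded activations cannot memorize noisy data without exposing atout tickets. The relative size of a successful mask is at most about $(L/n)^{1/4}$ at any width. In logarithmic input dimension and at least polylogarithmic depth, a network of nearly linear size attains this limit.

The results do not cover unbounded activations, or budgets measured against sparse or convolutional layers. The upper bound holds at every depth and input dimension, but we have not proved it sharp at constant depth or for high-dimensional random inputs.

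## Appendix A. Proofs of the main results

### A.1. Notations and standard facts

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathrm{poly}(d)$ means $d^{O(1)}$. We make the usual measurability conventions for suprema. Besides Hoeffding, Chernoff and subgaussian tail bounds, we use the following facts.

- **Symmetrization [26].** Suppose that a class of $[0,1]$-valued functions has Rademacher complexity at most $r$ on every $n$ points. With probability at least $1-\gamma$, all its empirical means are within $2r+\sqrt{\log(2/\gamma)/(2n)}$ of their expectations.
- **Sauer's bound [26].** Halfspaces in $\mathbb R^d$ induce at most $(n+1)^{d+1}$ patterns on $n$ points.
- **Change of measure.** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.
- **Concentration [27].** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$. A random $Q\times m$ sign matrix with $Q\ge m$ has norm at most $C\sqrt Q$ with probability at least $0.9$.
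- **Matrix Chernoff [28].** If $v_1,\dots,v_P\in\mathbb R^P$ are independent, with $\|v_i\|^2=P$ and $\mathbb Ev_iv_i^\top=I$, then $\mathbb E\|\sum_iv_iv_i^\top\|\le CP\log(2P)$.

### A.2. Proof of Theorem 1

We may assume that $L\le n$ and $\sigma\ge n^{-1/4}$, since otherwise the bound is trivial.

For layer $l$, write $N=N_{l-1}$, $W=\theta^l/(R_l\sqrt N)$ and $\psi_j(t)=\varphi^l_j(R_lNt+b^l_j)$. The rows $w_j$ of $W$ have norm at most 1. By (1), the masked layer is the random map

$$h\longmapsto\Big(\psi_j\big(\langle w_j,\,h/\sqrt N+\sigma\xi\rangle+\sqrt3\,\sigma g_j\big)\Big)_j. \tag{2}$$

Fix an example $z$. Let $F_l(h)$ be the expected loss when layer $l$ outputs $h$ and the later layers act by (2). Let $F_\theta(z)=F_0(x)$.

**Lemma 1 (Stability).** *Replace each layer (2) by another random map, independently across layers. Suppose that, for every input, the two outputs can be coupled so that $\mathbb E(h_j-h'_j)^2\le v$ for all $j$. Then the expected loss changes by at most $(L+1)\sqrt v/\sigma$.*

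**Proof.** For $l\le L$, $F_l(h)$ is the expectation of a $[0,1]$-valued function of $h/\sqrt{N_l}+\sigma\xi$. Bounding the total variation distance between two Gaussians gives

$$|F_l(h)-F_l(h')|\le\frac{\|h-h'\|}{\sigma\sqrt{N_l}}.$$

The same holds for $l=L+1$ because the loss is 1-Lipschitz. Replace the layers one at a time, starting from the input. Each replacement costs at most $\sqrt v/\sigma$. □

**Lemma 2 (Gaussian noise from erasures).** *Let $\Gamma:\mathbb R^N\to\mathbb R$ be bounded and Borel, and let $G(h)=\mathbb E\,\Gamma(h+\tau\xi)$. Put $p=1-e^{-1/\tau^2}$, and let $S$ contain each index independently with probability $p$. For $h\in[-1,1]^N$, define*

$$\widehat G_S(h)=\sum_{U\subseteq S}p^{-|U|}(1-1/p)^{|S|-|U|}\,G(h_U), \tag{3}$$

*where $h_U$ agrees with $h$ on $U$ and is zero elsewhere. Then*

$$\mathbb E_S\widehat G_S(h)=G(h),\qquad \mathbb E_S\widehat G_S(h)^2\le\mathbb E\,\Gamma(h+\tau\xi)^2.$$

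**Proof.** Suppose first that $N=1$. The estimator equals $G(0)$ with probability $1-p$, and $G(0)+(G(h)-G(0))/p$ otherwise. Its mean is $G(h)$ and its variance is $\frac{1-p}{p}(G(h)-G(0))^2$.

The $\chi^2$-divergence between $\mathcal N(0,\tau^2)$ and $\mathcal N(h,\tau^2)$ is $e^{h^2/\tau^2}-1\le p/(1-p)$. By Cauchy–Schwarz,

$$(G(h)-G(0))^2\le\frac p{1-p}\,\mathrm{Var}\,\Gamma(h+\tau\xi).$$

Thus $\Gamma\mapsto\widehat G$ is a mean-preserving linear contraction from $L^2(\mathcal N(h,\tau^2))$ to $L^2(\mathrm{Bernoulli}(p))$.

For general $N$, (3) is the tensor product of these maps over the coordinates. A tensor product of Hilbert space contractions is a contraction, and means are again preserved. □

**Step 1: rounding.** Put $\iota=n^{-4}$ and $T=1+2\sigma\sqrt{2\log(2/\iota)}$. Round the entries of each $W$ toward zero, to multiples of $\iota/\sqrt N$. Round the values of each $\psi_j$ toward zero, to multiples of $\iota$, and set $\psi_j=0$ outside $[-T,T]$.

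Couple the old and new layers using the same $\xi$. Each row changes by at most $\iota$ in norm, so the conditional means of its two preactivations differ by at most $2\iota$ in expectation. Using the independent terms $g_j$, we can couple the preactivations to be equal except with probability $2\iota/\sigma$.

The old preactivation has mean in $[-1,1]$ and variance at most $4\sigma^2$. It therefore leaves $[-T,T]$ with probability at most $\iota$. Lemma 1 applies with $v=13\iota/\sigma$, and $F_\theta$ changes by at most $C/\sqrt n$. From now on, $W$, $\psi$ and $F_l$ refer to the rounded network.

**Step 2: a short message.** We first draw public randomness, independent of the network.

For $0\le l\le L$, let $S_l$ contain each neuron of layer $l$ independently with probability $p_l=1-e^{-1/(\sigma^2N_l)}$. Let $S_{L+1}=\{1\}$. The sizes $s_l=|S_l|$ satisfy $\mathbb Es_l\le\sigma^{-2}$.

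For each non-input neuron, draw an independent, uniformly shifted grid of mesh $2\sigma\chi$, where $\chi^2$ is chi-squared with three degrees of freedom. Write $[t]$ for the nearest grid point to $t$. If $U$ is uniform on $[-1,1]$, then $\chi U$ is standard Gaussian. Hence $[t]-t\sim\mathcal N(0,\sigma^2)$ for every fixed $t$. Since $\mathbb E\chi^{-1}\le1$, the expected number of grid points in $[-T,T]$ is at most $T/\sigma$.

For each layer $1\le l\le L+1$ with $S=S_l$ nonempty, let $W_S$ consist of the rows indexed by $S$. The message has four parts.

1. The submatrix of $W$ with rows $S_l$ and columns $S_{l-1}$.
2. The symmetric matrix $\Sigma$ obtained by rounding the entries of $W_SW_S^\top+I/2$ to the nearest multiples of $1/s_l$. The rounding has operator norm at most $1/2$. Thus $B=\Sigma-W_SW_S^\top$ satisfies $0\preceq B\preceq I$.
3. A fresh random vector $\rho\sim\mathcal N(0,2I-B)$.
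4. For each $j\in S$, the values of $\psi_j$ at its grid points in $[-T,T]$.

Given the public randomness, define a reference law as follows. Parts 1, 2 and 4 are uniform on their finite sets of possible values, and part 3 has law $\mathcal N(0,2I)$. The divergence of part 3 from its reference is at most $s_l$, since $I\preceq2I-B\preceq2I$. For every network, the expected divergence of the whole message is therefore at most

$$\sum_{l=1}^{L+1}\mathbb E\Big[s_ls_{l-1}\log\tfrac3\iota+s_l^2\log(4s_l+1)+s_l+s_l\tfrac T\sigma\log\tfrac3\iota\Big]\le K:=\frac{CL\log^2n}{\sigma^4}. \tag{4}$$

Here we used independence of the samples, $\mathbb Es_l^k\le C\sigma^{-2k}$ for $k\le3$, and $\log(4s+1)\le\log(5\sigma^{-2})+s\sigma^2$.

**Step 3: an unbiased estimator.** We construct functions $\Phi_l$ by downward induction. The function $\Phi_l$ reads only the coordinates of $h$ in $S_l$. It is determined by $z$, by $S_l$, and by the messages and public randomness of the layers above $l$. For every fixed $h\in[-1,1]^{N_l}$, it satisfies

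$$\mathbb E\,\Phi_l(h)=F_l(h),\qquad\mathbb E\,\Phi_l(h)^2\le1. \tag{5}$$

Start with $\Phi_{L+1}=\mathcal L(\cdot,z)$. Given $\Phi_l$, put $S=S_l$ and $N=N_{l-1}$, and define

$$G(h)=\mathbb E_{\zeta\sim\mathcal N(0,\Sigma)}\,\Phi_l\Big(\psi_S\big(\big[W_Sh/\sqrt N+\sigma\zeta+\sigma\rho\big]\big)\Big).$$

The grids and the functions $\psi_j$ act coordinatewise. Let $\Phi_{l-1}=\widehat G_{S_{l-1}}$ be given by (3), with $\tau=\sigma\sqrt N$ and $p=p_{l-1}$. This uses only values $G(h_U)$ with $U\subseteq S_{l-1}$. These values involve only the transmitted columns of $W_S$, so the message determines $\Phi_{l-1}$.

To verify (5), write $\zeta=W_S\xi+\zeta'$, with $\zeta'\sim\mathcal N(0,B)$ independent of $\xi$. Then $G(h)=\mathbb E\,\Gamma(h+\tau\xi)$ for the bounded function

$$\Gamma(u)=\mathbb E_{\zeta'}\,\Phi_l\Big(\psi_S\big(\big[W_Su/\sqrt N+\sigma\zeta'+\sigma\rho\big]\big)\Big).$$

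The sample $S_{l-1}$ is independent of $\Gamma$. By Lemma 2 and Jensen's inequality,

$$\mathbb E\,\Phi_{l-1}(h)=\mathbb E\,\Phi_l(\tilde h),\qquad \mathbb E\,\Phi_{l-1}(h)^2\le\mathbb E\,\Phi_l(\tilde h)^2,$$

where

$$\tilde h=\psi_S\big(\big[W_S(h/\sqrt N+\sigma\xi)+\sigma\zeta'+\sigma\rho\big]\big).$$

Condition on all the randomness that defines $\Phi_l$, including $S$. The terms $\sigma\zeta'$, $\sigma\rho$ and the grid errors add up to Gaussian noise with covariance

$$\sigma^2\big(B+(2I-B)+I\big)=3\sigma^2I.$$

Thus $\tilde h$ has the law of the restriction to $S$ of an independent output of (2). Applying (5) at level $l$ proves it at level $l-1$.

**Step 4: Rademacher complexity.** Fix $z_1,\dots,z_n$. Let $\kappa\in\{\pm1\}^n$ be uniform, and choose a network $\theta(\kappa)$ in any way. Generate its message, and let $X_i$ be the value of $\Phi_0$ for $z_i$.

Under the reference law, the $X_i$ are independent of $\kappa$. Since $\cosh t\le e^{t^2/2}$, change of measure and (4) give

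$$\mathbb E\Big[\lambda\sum_i\kappa_iX_i-\frac{\lambda^2}2\sum_iX_i^2\Big]\le K\qquad(\lambda>0).$$

By (5), $\mathbb E[X_i\mid\kappa]=F_{\theta(\kappa)}(z_i)$ and $\mathbb EX_i^2\le1$. Optimizing over $\lambda$ and restoring the rounding error, we obtain

$$\mathbb E_\kappa\sup_\theta\frac1n\sum_i\kappa_iF_\theta(z_i)\le\sqrt{\frac{2K}n}+\frac C{\sqrt n}.$$

Symmetrization with $\gamma=1/n$ proves the first assertion.

For the second assertion, leave layer 1 unrounded and stop the induction at $\Phi_1$. Replace the message of layer 1 by the output pattern on $x_1,\dots,x_n$ of each neuron in $S_1$. Sauer's bound shows that this adds at most $\sigma^{-2}(d+1)\log(n+1)$ to $K$. Step 4 then applies with $X_i=\Phi_1(h^1(x_i))$. □

### A.3. Proof of Theorem 2

We use one observation twice. Suppose that a random network has expected empirical risk at least $\mathcal R^*-\epsilon/2$. Since risks are at most 1, its empirical risk is at least $\mathcal R^*-\epsilon$ with probability at least $\epsilon/2$.

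**Part 1.** Take $\sigma=C_1\epsilon^{-1/2}(L/n)^{1/4}\sqrt{\log n}$, with $C_1$ large. The hypothesis $\delta\le1$ ensures that $\sigma\le1$, $L\le n$ and $\epsilon\ge Cn^{-1/2}$. Every masked network has population risk at least $\mathcal R^*$. Theorem 1 therefore gives

$$\mathbb E\,\mathcal R_{\mathcal D}(\theta\oplus\mathcal M_\sigma)\ge\mathcal R^*-\epsilon/2.$$

The density in layer $l$ is

$$\frac\sigma{N_l}\sum_j\big|\langle w_j,\xi\rangle+\sqrt3g_j\big|.$$

This has mean at most $2\sigma$ and is $2\sigma$-Lipschitz in $(\xi,g)$. By Gaussian concentration, all layers have density at most $C\sigma\sqrt{\log n}\le\delta$, except with probability $(L+1)n^{-3}\le\epsilon/4$. The observation completes the proof.

**Part 2.** Take

$$\sigma=C_1\epsilon^{-1}\big((L/n)^{1/4}+(d/n)^{1/2}\big)\sqrt{\log n},\qquad\delta_0=C_2\sigma\sqrt{\log n}\le\delta/2.$$

In each hidden layer, choose a set $J_l$ of $\lceil\delta_0N_l\rceil$ neurons. Let $\theta'$ be obtained by setting all their incoming and outgoing weights to zero. Each $k\in J_l$ now outputs the constant $c_k=\mathrm{sign}(b^l_k)$.

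The second assertion of Theorem 1 is uniform over networks, so it applies to $\theta'$. With the Gaussian mask in layers $2,\dots,L+1$, the expected empirical risk of $\theta'$ is at least $\mathcal R^*-\epsilon/4$.

Clip each bias shift in layer $l$ to the interval $[-R_l|J_{l-1}|,R_l|J_{l-1}|]$. The shift has standard deviation at most $2\sigma R_lN_{l-1}$. For large $C_2$, it is therefore clipped with probability at most $n^{-4}$. By Lemma 1 with $v=4n^{-4}$, clipping changes the expected risk by at most $2(L+1)/(n^2\sigma)\le\epsilon/4$.

The constant neurons can now produce these shifts. For $j\notin J_l$ with clipped shift $t_j$, set

$$\theta^l_{jk}=c_kt_j/|J_{l-1}|\qquad(k\in J_{l-1}),$$

and leave all biases unchanged. These weights lie in $[-R_l,R_l]$. The resulting network computes the same function as $\theta'$ with the clipped shifts.

Only the rows $J_l$ and columns $J_{l-1}$ of layer $l$ were changed, where $J_0=J_{L+1}=\emptyset$. Their fraction is at most $2\delta_0+2/\min_{1\le l\le L}N_l$. The observation again completes the proof. □

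### A.4. Proof of Theorem 3

A *threshold circuit* of width $m$ is a sequence of layers $(A,b)$, with $A\in\mathbb R^{m\times m}$. On input $u\in\{\pm1\}^m$, a layer has preactivation $z=Au+b$.

In a *$\beta$-run*, an adversary first flips at most $\beta m$ input bits. In every layer, it then selects at most $\beta m$ *exceptional* gates. Each other gate with $|z_i|\ge1/2$ outputs $\mathrm{sign}(z_i)$. The adversary chooses all remaining outputs in $\{\pm1\}$.

**Lemma 3 (From weight faults to gate faults).** *Let $r\ge1$ and $0<\beta<1$. There is an integer $\lambda\le(2r\log(2m)/\beta)^C$ with the following property. Every layer with $\|A\|\le r$ can be implemented by two dense sign layers, of widths $Q=\lambda m$ and $m$. For every input and every mask of density at most $1/(\lambda\sqrt m)$, this implementation has at most $\beta m$ exceptional gates.*

**Proof.** Put $\eta=c(\beta/r^2)^2$ and $T=\eta^{-1/4}$. Draw $G\in\{\pm1\}^{Q\times m}$ uniformly, with rows $g_q$. Draw independent $\tau_q$ uniformly from $[-1,1]$. Define

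$$s_q(u)=\langle g_q,u\rangle+T\sqrt m\,\tau_q,\qquad y(u)=\mathrm{sign}\,s(u).$$

If $\lambda\ge C\eta^{-2}$, the following hold together with positive probability.

1. $\|G\|\le C\sqrt Q$, and all entries of $AG^\top$ are at most $R=Cr\sqrt{\log Q}$ in magnitude.
2. For every $u$, at most $2\eta Q$ indices satisfy $|s_q(u)|\le\eta T\sqrt m$.
3. For every $u$, $\big\|(T/Q)G^\top y(u)-u/\sqrt m\big\|\le C/T$.

Property 1 follows from the norm bound for sign matrices and Hoeffding's inequality. In property 2, each index qualifies with probability at most $\eta$. Apply Chernoff's inequality and a union bound over the $2^m$ inputs.

For property 3, fix $u$ and a unit vector $v$, and put $Z=\langle g_q,u\rangle/\sqrt m$. Conditional on $g_q$, the mean of $Ty_q(u)$ is $Z$ clipped to $[-T,T]$. Since $\mathbb EZ^4\le3$,

$$\big|T\,\mathbb E[\langle g_q,v\rangle y_q(u)]-\langle u,v\rangle/\sqrt m\big|\le\big(\mathbb E\,Z^2\mathbf 1_{|Z|>T}\big)^{1/2}\le\sqrt3/T.$$

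The variable $\langle g_q,v\rangle y_q(u)$ is subgaussian, because its magnitude is $|\langle g_q,v\rangle|$. Its average over $q$ deviates from its mean by more than $T^{-2}$ with probability at most $2e^{-c\eta Q}$. A union bound over $u$ and a $1/2$-net of at most $5^m$ directions proves property 3.

Fix such $G$ and $\tau$. The first dense layer computes $y(u)$ and has range 1. Its mask has $\ell_1$ norm at most $Q\sqrt m/\lambda$. It therefore shifts at most $Q/(\lambda\eta T)\le\eta Q$ preactivations by more than $\eta T\sqrt m$. By property 2, the actual output $\tilde y$ differs from $y(u)$ in at most $3\eta Q$ places.

Put $\hat u=(T\sqrt m/Q)G^\top\tilde y$. Properties 1 and 3 give

$$\|\hat u-u\|\le C(T^{-1}+T\sqrt\eta)\sqrt m\le C\eta^{1/4}\sqrt m.$$

The second dense layer has weights $AG^\top$, range $R$ and biases $Qb/(T\sqrt m)$. Before its own mask, its preactivation is

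$$\frac Q{T\sqrt m}(A\hat u+b).$$

At most $Cr^2\sqrt\eta\,m\le\beta m/2$ coordinates of $A(\hat u-u)$ have magnitude at least $1/5$. The mask shifts at most $5RTm/\lambda$ preactivations by $Q/(5T\sqrt m)$ or more. Choose $\lambda\ge10RT/\beta$, which is possible within the stated bound. Outside these two sets, every gate with $|z_i|\ge1/2$ has the correct sign. □

**Lemma 4 (Local parity checks).** *Let $\Delta=2^{14}$, and let $k$ be a multiple of $q\ge2$. There are $\Delta$ partitions of $\{1,\dots,k\}$ into blocks of size $q$ with the following property. If $|F|\le ck/q^2$, then at most $|F|/512$ positions $i$ have $\Delta/4$ or more of their blocks meeting $F\setminus\{i\}$.*

**Proof.** Choose the partitions independently and uniformly. If a set $F$ violates the property, let $X$ contain $\lceil|F|/512\rceil$ of the offending positions. Put $U=F\cup X$ and $u=|U|$. Then $u\le2|F|$ and $|X|\ge u/1024$.

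Order $U$. In each partition, count a collision whenever an element shares its block with an earlier element of $U$. A block containing $t\ge2$ elements of $U$ contributes $t-1\ge t/2$ collisions. Hence there are at least $\Delta|X|/8\ge2u$ collisions.

For fixed $U$, expose the positions of its elements one at a time. Each collision has conditional probability at most $2uq/k$. The probability of a violation is thus at most

$$\sum_{1\le u\le2ck/q^2}\Big(\frac{ek}u\Big)^u2^{\Delta u}\Big(\frac{2uq}k\Big)^{2u}=\sum_{1\le u\le2ck/q^2}\Big(\frac{4e2^\Delta q^2u}k\Big)^u,$$

which is less than 1 for small $c$. □

**Lemma 5 (Fault-tolerant lookup).** *Under the hypotheses of Theorem 3, there is a threshold circuit of depth at most $(L-1)/2$ and width $\sqrt{n/L}\le m\le\mathrm{poly}(d)\sqrt{n/L}$, with all $\|A\|\le\mathrm{poly}(d)$. Its input consists of constants and copies of the coordinates of $x$. For some $\beta=1/\mathrm{poly}(d)$, in every $\beta$-run on $x_i$, all but $\beta m$ gates in the first half of the last layer output $y_i$.*

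**Proof.** We describe the tables, the representation of bits, and then the lookup.

*Tables.* Let $q$ be a power of two in $[20\Delta d,40\Delta d)$. Let $J\le L$ be a power of two, to be chosen below. Let $P$ be the smallest power of two with $P\ge q$ and $JP^2\ge20n$. Since $n\le2^d$, there are at most $d$ lengths $k\in\{q,2q,\dots,P\}$.

Define a code in $\{\pm1\}^P$ as follows. For each such $k$, place the partitions of Lemma 4 on every aligned interval of length $k$. Require the product over each block to be 1. These are at most $d\Delta P/q\le P/20$ linear constraints over $\mathbb F_2$. So there is a set $I$ of at least $19P/20$ positions on which a codeword can be prescribed freely.

A random affine map over $\mathbb F_2$ hashes the inputs uniformly and pairwise independently to triples $(j,a,b)\in[J]\times[P]\times[P]$. Call an input *good* if $b\in I$ and no other input has the same triple. Each input is good with probability at least $0.9$. By Hoeffding's inequality and a union bound, there are $4d+1$ maps such that every input is good for a majority of them.

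For each map, build $J$ tables $Y_j\in\{\pm1\}^{P\times P}$ whose rows are codewords, with $Y_j[a,b]=y_i$ for each good input. The circuit looks up entry $(a,b)$ in every table in turn. It keeps an answer when the table's index equals the hashed $j$, and finally takes the majority.

*Registers.* Split each layer into a control half and a data half. Each half holds a *register*, a string of signs whose length is a power of two. Every bit is copied to equally many gates.

The *error* of a register is the fraction of its gates that differ from their intended values. A bit is *wrong* if more than $1/8$ of its copies differ. Thus a register with error $e$ has at most a fraction $8e$ of wrong bits.

A gate reads a bit through the mean $\bar u$ of its copies. Unless the bit is wrong, this mean is within $1/4$ of the intended value. Constants, copies, negations, AND and OR are implemented by

$$z=\pm1,\qquad z=\pm\bar u,\qquad z=\pm\bar u_1\pm\bar u_2\pm1.$$

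If they read no wrong bit, they have the correct sign and $|z|\ge1/2$.

The control register has length $\mathrm{poly}(d)$. It carries $x$, computes the hashes, and stores the answers. It will never read a wrong bit, so its error stays at most $2\beta$. For sufficiently small $\beta=1/\mathrm{poly}(d)$, it contains no wrong bit.

*Local steps.* A local step computes each bit of a new data register, of length $k$, by its own circuit of size $\mathrm{poly}(d)$. These circuits read control bits and old data bits. Pad them to a common depth and a common power-of-two width $w$, both $\mathrm{poly}(d)$. Run them side by side, so that intermediate registers have length $wk$.

Call a circuit *struck* if more than $1/8$ of the copies of one of its bits are exceptional. At most $16\beta wk$ circuits are struck in each layer. Consequently, for some $\nu=\mathrm{poly}(d)\beta$,

$$\text{new error}\le\nu+\text{fraction of circuits that read a wrong bit}. \tag{6}$$

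*One lookup.* To read $Y[a,b]$, let $H$ be the $P\times P$ Sylvester–Hadamard matrix, and proceed as follows.

1. Write row $a$ of $H$ into the data register. Its entries are parities of control bits, so the error is at most $\nu$.

2. In advance, choose independent uniform indices $c_1,\dots,c_P$ and set $Y'[t,i]=Y[t,i]H[t,c_i]$. The columns of $Y'$ are independent, with squared norm $P$ and second moment $I$. By matrix Chernoff, we can fix the indices so that $\|Y'\|\le C\sqrt{Pd}$.

   Apply one layer with matrix $D=(Y')^\top H/P$ to the bit means. It sends row $a$ of $H$ to row $a$ of $Y'$, and $\|D\|\le C\sqrt d$. The input means have squared error at most $4\nu P$. So at most $Cd\nu P$ preactivations deviate by more than $1/2$, and the new error is at most $Cd\nu$.

3. Multiply bit $i$ by $H[a,c_i]$ in a local step. The register now holds row $a$ of $Y$, with error at most $e_0=Cd\nu$. We take $e_0\ge4\nu$.

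4. While the length exceeds $q$, keep the half containing position $b$, and then correct it.

   Selection is a local step in which each old bit is read once. By (6), it changes error $e$ into at most $16e+\nu$.

   For correction, each bit receives $\Delta$ votes, one from each partition at the current length. A vote is the product of the other bits in its block, and has its own subcircuit. The final gate uses twice the mean of the votes. Suppose that the circuit is not struck and that fewer than $\Delta/4$ votes read a wrong bit. Then its correctly signed preactivation is at least $2(\frac34\cdot\frac34-\frac14)=\frac58$.

   Choose $\beta$ so that $8(16e_0+\nu)\le c/q^2$. For $e\le e_0$, Lemma 4 bounds the error after correction by

   $$\frac{8(16e+\nu)}{512}+\nu\le e_0.$$

5. The register now has length $q$. Choose $\beta$ also so that $8e_0q<1$. Then no bit is wrong, and the control register copies the addressed bit.

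At the end, the majority answer is written to the whole control half. Only exceptional gates can then differ from $y_i$.

*Size and norms.* All circuit sizes above are polynomial in $d$, independently of $\beta$. Thus $\beta=1/\mathrm{poly}(d)$ meets every requirement. The total depth is $J\,\mathrm{poly}(d)$. Choose $J$ as large as the depth limit permits, so that $J\ge L/\mathrm{poly}(d)$. A power-of-two width $m=\mathrm{poly}(d)P$ accommodates all registers and satisfies the stated bounds.

In step 2, copying and averaging preserve the operator norm of $D$. Every other layer has absolute row sums at most 2. Suppose that a bit in a register of length $k$ feeds $f$ bits of a register of length $k'$. Its copies then have absolute column sums at most $2fk/k'$ from those connections. For control bits, $k\le\mathrm{poly}(d)$ and $f\le k'$. For data bits, both $f$ and $k/k'$ are at most $\mathrm{poly}(d)$. Since $\|A\|^2$ is at most the largest row sum times the largest column sum, $\|A\|\le\mathrm{poly}(d)$. □

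**Completion of the proof.** Implement each layer of Lemma 5 by Lemma 3. Since $\log m=O(d)$, we have $\lambda=\mathrm{poly}(d)$. Put

$$\delta=\min\Big\{\frac\beta d,\frac1{\lambda\sqrt m}\Big\}\ge d^{-C}(L/n)^{1/4}.$$

Prepend a layer of $m$ neurons, with range 1, that copies input coordinates or outputs constants. Flipping one of them requires a shift of at least 1. A mask of density $\delta$ therefore flips at most $\delta dm\le\beta m$ of them. Hence every masked computation is a $\beta$-run.

The output neuron has range 1 and sums the first half of the last layer. On $x_i$, its preactivation multiplied by $y_i$ is at least $m/2-2\beta m-\delta m>0$. The depth and widths are as claimed. With the padding above, they depend only on $n$, $d$ and $L$. □

### A.5. Proof of Corollary 1

Here $\mathcal R^*=1/2$. Apply Theorem 2 with $\epsilon=1/4$. Since $d=O(\log n)$, the term $(d/n)^{1/2}$ is $O((L/n)^{1/4})$. Under the width assumption, so is $2/\min_{1\le l\le L}N_l$. This proves the first statement.

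The sampled inputs are distinct except with probability at most $n^2/2^d\le1/n$. Theorem 3 then gives the second statement, because a ticket mask has density at most twice its fraction. □
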